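\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\cube}{\rho^{\boxtimes 3}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{A Quantum Polynomial Freiman--Ruzsa Theorem and\\ Tolerant Testing of Stabilizer States of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

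\begin{document}
\maketitle

\begin{abstract}
We prove a polynomial Freiman--Ruzsa theorem for mixed quantum states. If quantum convolution changes the entropy, the rank or the purity of a state only slightly, then the state is well described by a stabilizer code. The bounds are linear for entropy and polynomial for rank and purity, and they depend on neither the number of qubits nor the rank. This answers a question of Goodarzi. As an application, we decide whether an arbitrary $n$-qubit state has fidelity at least $\eps_1$ with some stabilizer state of rank $r$, or at most $\eps_2=\poly(\eps_1)$ with all of them, using $r^2\poly(1/\eps_1)$ copies and $n r^2\poly(1/\eps_1)$ time. We also show that $r^{2-o(1)}$ copies are necessary for all constants $0<\eps_2<\eps_1<1$.
\end{abstract}

\section{Introduction}

A tolerant tester must tell states that are close to a given class from states that are far from it. We study this task for stabilizer states that need not be pure. A \emph{stabilizer state of rank $r=2^k$} is a state $\Pi/r$, where $\Pi$ projects onto a stabilizer code with $k$ logical qubits. These are the states obtained by running a Clifford circuit on $|0\cdots0\rangle$ and discarding some qubits. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity, and let
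\[
\calF_r(\rho)\coloneqq\max_{\Pi}F(\rho,\Pi/r),
\]
where the maximum is over stabilizer code projectors of rank $r$.

\begin{problem}\label{prob:main}
Given $r$, parameters $1\ge\eps_1>\eps_2\ge0$, and copies of an arbitrary $n$-qubit state $\rho$, accept if $\calF_r(\rho)\ge\eps_1$ and reject if $\calF_r(\rho)\le\eps_2$, with probability at least $2/3$ in each case.
\end{problem}

Much is known when $r=1$. Gross, Nezami and Walter \cite{GNW21} gave a test based on Bell difference sampling, and \cite{GIKL24} made it tolerant for $\eps_1$ close to $1$. The proof of Marton's polynomial Freiman--Ruzsa conjecture by Gowers, Green, Manners and Tao \cite{GGMT25} then led to testers with $\eps_2=\poly(\eps_1)$ for pure inputs \cite{AD24,ABD24,BvDH24,MT24}. Iyer and Liang \cite{IL24} extended this to mixed inputs. They showed how to estimate
\[
\eta(\rho)\coloneqq2^{-n}\sum_{z\in\F_2^{2n}}\tr^6(W_z\rho),
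\]
where $W_z$ ranges over the Weyl (Pauli) operators, and proved that $\calF_1(\rho)\ge\Omega(\eta(\rho)^{1089})$.

There is a useful way to read this statistic. Let $\cube$ be the state whose Weyl coefficients are the cubes of those of $\rho$:
\[
\tr(W_z\cube)=\tr^3(W_z\rho).
\]
Up to transposition, this is the qubit convolution of Bu, Gu and Jaffe \cite{BGJ23}. If $\rho$ is diagonal and holds a random string $X$, then $\cube$ holds the sum of three independent copies of $X$. The number $\eta(\rho)$ is the purity of $\cube$. So the theorem of \cite{IL24} describes the states whose convolution is \emph{nearly pure}.

\subsection{This Work}

The Freiman--Ruzsa theorem describes sets that \emph{grow little} under addition, however large they are. The corresponding quantum question asks for the states whose convolution is not much more mixed than the state itself. The results above lose a power of the rank on this question, because even an exact stabilizer state of rank $r$ has $\eta=1/r$. Bu, Gu and Jaffe \cite{BGJ24} began the study of such inverse problems. Goodarzi \cite{Goo26} recently proved the quantum Ruzsa and Pl\"unnecke inequalities, and asked whether small entropy growth forces stabilizer structure in the manner of \cite{GGMT25}. We show that it does.

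To state the result, let $M$ be generated by $n-k$ independent commuting Weyl operators. Let $\Pi_u$ project onto their joint eigenspaces, which we call the \emph{code spaces} of $M$, and let $P(u)=\tr(\Pi_u\rho)$ be the distribution of the syndrome. With $H$, $S$ and $D$ denoting Shannon, von Neumann and relative entropy in bits, define
\begin{equation}\label{eq:Delta}
\Delta_M(\rho)\coloneqq H(P)+D\Big(\rho\,\Big\|\sum_uP(u)\frac{\Pi_u}{2^k}\Big)=2H(P)+k-S(\rho),
\qquad \Delta(\rho)\coloneqq\min_M\Delta_M(\rho).
\end{equation}
The entropy term is small when $\rho$ occupies few code spaces. The relative entropy term is small when $\rho$ fills them evenly. Thus $\Delta(\rho)=0$ exactly for stabilizer states, of any rank.

\begin{theorem}[Quantum polynomial Freiman--Ruzsa theorem]\label{thm:pfr}
Let $\rho$ be any $n$-qubit state and let $K\ge1$.
\begin{enumerate}[(a)]
\item \emph{(Entropy)} We have $\frac12\big(S(\cube)-S(\rho)\big)\le\Delta(\rho)\le13\big(S(\cube)-S(\rho)\big)$.
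\item \emph{(Rank)} If $\rank\cube\le K\rank\rho$, then the support of $\rho$ lies in the direct sum of at most $2K^{14}$ code spaces of a single $M$, each of dimension at most $\rank\rho$.
\item \emph{(Purity)} If $\tr\big((\cube)^2\big)\ge\tr(\rho^2)/K$, then $\calF_r(\rho)\ge K^{-34}$ for some $r$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:odd} proves the analogue of (a) for the two-fold convolution in odd prime dimension, which is the setting of \cite{Goo26}. The argument behind (c) gives a tester whose dependence on the rank is essentially optimal.

\begin{theorem}\label{thm:test}
Let $r\le2^n$ be a power of two.
\begin{enumerate}[(a)]
\item If $\eps_2\le(\eps_1/3)^{408}$, then Problem~\ref{prob:main} can be solved with $r^2\poly(1/\eps_1)$ copies and $nr^2\poly(1/\eps_1)$ gates. If $\eps_1=1-\delta^2$ and $\eps_2=1-500\delta$, the same holds with $\poly(1/\delta)$ in place of $\poly(1/\eps_1)$.
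\item Fix any constants $0<\eps_2<\eps_1<1$ and $c>0$. For all sufficiently large $r$, every algorithm for Problem~\ref{prob:main} needs at least $r^{2-c}$ copies.
\end{enumerate}
\end{theorem}

We point out three consequences of these results and their proofs.
\begin{enumerate}
\item For every mixed state, the relative entropy distance to the convex hull of the stabilizer states is at most $13$ times the entropy gained in one convolution.
\item For pure states, the stabilizer Shannon entropy agrees, up to universal constant factors, with the least entropy of a measurement in a stabilizer basis (Corollary~\ref{cor:pure}).
\item For $r=1$, the soundness bound $\Omega(\eta^{1089})$ of \cite{IL24} becomes $\calF_1(\rho)\ge\eta(\rho)^{34}$, with no hidden constant.
\end{enumerate}

The main idea concerns the distribution $\mu_\rho(x)=2^{-n}\tr(\rho W_x\rho W_x)$, which \cite{IL24} used in place of the characteristic distribution of a pure state. We show that it is a classical model of $\rho$ at every rank. Small growth passes from $\rho$ to $\mu_\rho$, the classical theorem produces a subspace, and that subspace passes back to $\rho$. Making the resulting Weyl operators commute then costs nothing.

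\begin{remark}
We use the classical theorem of \cite{GGMT25} as a black box. Our tester needs a polynomial gap between $\eps_1$ and $\eps_2$, as do those of \cite{ABD24,BvDH24,MT24,IL24}. Unlike them, it uses non-Clifford gates and ancillas. We have not optimized the exponents.
\end{remark}

\paragraph{Related Works}
The inverse theorem of \cite{BGJ24} concerns pure states, and its constant depends on the state through its magic gap. Haug and Tarabunga \cite{HT25} test for magic in states of logarithmic entropy, with a gap that grows with the entropy. Tang and Steckmann \cite{TS26} learn commuting Pauli symmetries of noisy states from Bell samples. See \cite{BCDG26} for a survey of additive combinatorics in quantum information.

Several of our tools are borrowed. Lemma~\ref{lem:kernel} is due to Goodarzi \cite{Goo26}, and viewing $\mu_\rho$ as a convolution of two operators goes back to Werner \cite{Wer84}. The symplectic normal form was used for $r=1$ in \cite{ABD24,IL24}. Our test is that of \cite{IL24} combined with quantum principal component analysis \cite{LMR14}. For the lower bound, recall that non-tolerant testing of the maximally mixed state in dimension $r$ takes only $\Theta(r)$ copies \cite{OW15}. Moment matching is a standard classical technique \cite{WY19}, and it has been used to prove nearly quadratic lower bounds for quantum spectrum estimation \cite{FOW26}. We need a bound at every constant gap, and we prove it directly.

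\section{Preliminaries}

\subsection{Symplectic Fourier Analysis and Weyl Operators}

For $x=(a,b)$ and $y=(a',b')$ in $\F_2^{2n}$, let $[x,y]=a\cdot b'+b\cdot a'$. For a subspace $V$, let $V^\perp$ be its complement under this form and let $U_V$ be the uniform distribution on $V$. We call $V$ \emph{isotropic} if $V\subseteq V^\perp$. We use the unnormalized transform and convolution
\[
\tilde\nu(z)=\sum_x(-1)^{[x,z]}\nu(x),\qquad(\nu*\nu')(x)=\sum_y\nu(y)\nu'(x+y),
\]
and write $\nu(A)=\sum_{x\in A}\nu(x)$.

The Weyl operators $W_{(a,b)}=\bigotimes_ji^{a_jb_j}X^{a_j}Z^{b_j}$ are Hermitian and form an orthogonal basis. They satisfy $W_xW_zW_x=(-1)^{[x,z]}W_z$, and $W_xW_y$ equals $W_{x+y}$ up to a phase. A distribution $\nu$ acts on operators by
\[
\nu*\omega\coloneqq\sum_x\nu(x)W_x\omega W_x,\qquad\text{so that}\qquad\tr\big(W_z(\nu*\omega)\big)=\tilde\nu(z)\tr(W_z\omega).
\]
We define $\eta(\omega)$ and $\mu_\omega$ for any positive semidefinite $\omega$ by the formulas in the introduction. The next fact is essentially in \cite{IL24}, where $\mu_\rho$ is written $2^n\hat p_\rho$.

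\begin{fact}\label{fact:mu}
Let $\omega\succeq0$ and $\mu=\mu_\omega$.
\begin{enumerate}[(i)]
\item $0\le\mu(x)\le2^{-n}\tr(\omega^2)$ and $\tilde\mu(z)=\tr^2(W_z\omega)$. In particular, $\mu$ has total mass $\tr^2(\omega)$.
\item $\mu(a+V)\le\mu(V)$ for every subspace $V$ and every $a$.
\item $\eta(\omega)=2^n\sum_{x,y}\mu(x)\mu(y)\mu(x+y)$.
\end{enumerate}
\end{fact}
\begin{proof}
The bounds in (i) follow from positivity and Cauchy--Schwarz. Expanding $\omega$ in the Weyl basis gives $\mu(x)=4^{-n}\sum_z(-1)^{[x,z]}\tr^2(W_z\omega)$, which identifies $\tilde\mu$. For (ii), use $\mu(a+V)=\Ex_{z\in V^\perp}(-1)^{[a,z]}\tilde\mu(z)$ and $\tilde\mu\ge0$. The double sum in (iii) equals $4^{-n}\sum_z\tilde\mu(z)^3$.
\end{proof}

By (i) we have $\cube=\mu_\rho*\rho$, so $\cube$ is indeed a state.

\subsection{Stabilizer States}

Let $M$ be isotropic with basis $m_1,\dots,m_{n-k}$. For $u\in\F_2^{n-k}$, let $\Pi_u$ project onto the $2^k$-dimensional code space on which $W_{m_i}=(-1)^{u_i}$ for all $i$. Then $W_x\Pi_uW_x=\Pi_{u+\pi(x)}$, where $\pi(x)=([x,m_i])_i$ has kernel $M^\perp$. Enlarging $M$ splits each code space into smaller ones, and shrinking $M$ merges them.

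Now let $V$ be any subspace, and put $M=V\cap V^\perp$ and $\dim M=n-k$. By symplectic Gram--Schmidt, there is a Clifford change of basis that divides the qubits into three registers, of sizes $n-k$, $s$ and $k-s$, with the following property. The subspace $M$ labels the $Z$-type operators on the first register, $V^\perp$ adds all Weyl operators on the second, and $V$ adds all those on the third. Hence $\dim V=n+k-2s$, and for $\omega\succeq0$,
\begin{equation}\label{eq:normal}
U_V*\omega=\sum_u|u\rangle\langle u|\otimes\omega_u\otimes\frac{I}{2^{k-s}},\qquad\omega_u\succeq0,\qquad\tr\omega_u=P(u)\coloneqq\tr(\Pi_u\omega).
\end{equation}
If $V=M^\perp$, then $s=0$, and we obtain
\begin{equation}\label{eq:syndrome}
U_{M^\perp}*\omega=\sum_uP(u)\frac{\Pi_u}{2^k},\qquad\mu_\omega\big(\pi^{-1}(v)\big)=\sum_uP(u)P(u+v).
\end{equation}
The second identity follows from the first: conjugate by any $W_x$ with $\pi(x)=v$, multiply by $2^{-n}|M^\perp|\,\omega=2^k\omega$, and take the trace.

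The following lemma replaces an arbitrary subspace by a stabilizer code without any loss.

\begin{lemma}\label{lem:iso}
Let $V$, $M$, $k$ and $P$ be as above.
\begin{enumerate}[(i)]
\item For every $\omega\succeq0$, we have $\mu_\omega(V)^2/|V|\le2^{-n-k}\big(\sum_uP(u)^2\big)^2$.
\item For every state $\rho$, we have $\Delta_M(\rho)\le2S(U_V*\rho)-S(\rho)+n-\dim V$, with equality if $V=M^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\omega\mapsto U_V*\omega$ is an orthogonal projection for the trace inner product. So \eqref{eq:normal} gives
\[
\mu_\omega(V)=2^{-n}|V|\tr\big((U_V*\omega)^2\big)=2^{-s}\sum_u\tr(\omega_u^2)\le2^{-s}\sum_uP(u)^2.
\]
Squaring and dividing by $|V|=2^{n+k-2s}$ proves (i). For (ii), \eqref{eq:normal} gives $S(U_V*\rho)\ge H(P)+k-s$, with equality if $s=0$. Substitute this and $\dim V=n+k-2s$.
\end{proof}

\subsection{Entropic Additive Combinatorics}

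For random variables $X,Y$ in $\F_2^m$, the Ruzsa distance is $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies. It depends only on the two laws and is unchanged by translations. We use two published results.

\begin{theorem}[{\cite[Theorem 1.8]{GGMT25}}]\label{thm:ggmt}
For all $X,Y$ there is a subspace $V$ with $d[X;U_V]+d[Y;U_V]\le11\,d[X;Y]$.
\end{theorem}

\begin{lemma}[Entropic Balog--Szemer\'edi--Gowers, {\cite[Lemma A.2]{GGMT25}}]\label{lem:bsg}
If $X,Y$ are jointly distributed and $Z=X+Y$, then
\[
\Ex_{z\sim Z}\,d\big[(X\mid Z=z);(Y\mid Z=z)\big]\le3I(X:Y)+2H(Z)-H(X)-H(Y).
\]
\end{lemma}

\section{The Algorithm}

Stabilizer states of rank $r$ satisfy $r\,\eta(\rho)=1$. This statistic is not sound, since a pure stabilizer state gives it the value $r$. We therefore cap the eigenvalues of $\rho$ first. Define
\[
\rho_r\coloneqq\min(\rho,1/r),\qquad T_r(\rho)\coloneqq r\,\eta(\rho_r),
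\]
where the minimum is applied to each eigenvalue. Note that $T_1=\eta$. We need two standard subroutines.

\begin{fact}[Bell difference sampling \cite{GNW21,IL24}]\label{fact:bell}
There is a measurement on four $n$-qubit registers, using $O(n)$ gates, whose outcome $x$ has weight $(\mu_\omega*\mu_\omega)(x)$ on the input $\omega^{\otimes4}$, for every $\omega\succeq0$.
\end{fact}

\begin{fact}[Eigenvalue measurement \cite{LMR14,KLL17}]\label{fact:pca}
For every $\xi\in(0,1)$ there is a measurement on an $n$-qubit register whose Kraus operators are functions of $\rho$, with the following property. On an eigenvector of $\rho$ with eigenvalue $\lambda$, it outputs $\lambda'\in[0,1]$ such that $|\lambda'-\lambda|\le\xi/r$ with probability at least $1-\xi$. It can be implemented to diamond-norm error $\xi$ with $O(r^2/\xi^5)$ copies of $\rho$ and $O(nr^2/\xi^5)$ gates.
\end{fact}

Indeed, phase estimation needs controlled evolution under $\rho$ for a total time $\tau=O(r/\xi^2)$. Density matrix exponentiation simulates this evolution to error $\xi$ with $O(\tau^2/\xi)$ copies and $O(n)$ gates per copy.

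\begin{theorem}\label{thm:alg}
The quantity $T_r(\rho)$ can be estimated to additive error $\delta$, with probability at least $2/3$, using $O(r^2/\delta^7)$ copies of $\rho$ and $O(nr^2/\delta^7)$ gates.
\end{theorem}
\begin{proof}
Let $f(\lambda)=\min(r\lambda,1)$ and $g(\lambda)=1/\max(r\lambda,1)$. Then $f(\rho)=r\rho_r$ and $\rho\,g(\rho)=\rho_r$. One round of the test runs as follows.
\begin{enumerate}
\item Apply the eigenvalue measurement to each of five copies of $\rho$, and keep each copy with probability $g(\lambda')$. Reject unless all five are kept.
\item Perform Bell difference sampling on the first four copies to obtain $x$.
\item Apply $W_x$ to the fifth copy, apply the eigenvalue measurement to it again, and accept with probability $f(\lambda')$.
\end{enumerate}
If $\lambda'$ always equaled $\lambda$, step 1 would leave the subnormalized state $\rho_r^{\otimes5}$, and step 3 would measure the operator $r\rho_r$. Writing $\mu=\mu_{\rho_r}$, Facts~\ref{fact:bell} and~\ref{fact:mu}(iii) show that the acceptance probability would be
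\[
\sum_x(\mu*\mu)(x)\,\tr(r\rho_rW_x\rho_rW_x)=r2^n\sum_x(\mu*\mu)(x)\mu(x)=T_r(\rho).
\]

Both $f$ and $g$ are $r$-Lipschitz and take values in $[0,1]$. Using the measurement of Fact~\ref{fact:pca} replaces them by the functions $\lambda\mapsto\Ex f(\lambda')$ and $\lambda\mapsto\Ex g(\lambda')$, which are uniformly within $2\xi$ of $f$ and $g$. Each of the five filtered states therefore changes by at most $2\xi$ in trace norm, and the final operator changes by at most $2\xi$ in operator norm. Adding the six implementation errors, a round accepts with probability $T_r(\rho)\pm18\xi$. Take $\xi=\delta/36$ and average $O(1/\delta^2)$ rounds.
\end{proof}

\section{Completeness for Any Rank}

We first show that capping the spectrum turns fidelity into a linear overlap. Let
\[
G_r(\rho)\coloneqq\max_\Pi\tr(\Pi\rho_r),
\]
again over stabilizer code projectors of rank $r$.

\begin{lemma}\label{lem:cap}
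For every state $\rho$, we have $G_r(\rho)^2\le\calF_r(\rho)\le1-\big(1-G_r(\rho)\big)^2$.
\end{lemma}
\begin{proof}
Fix $\Pi$, and write $G=\tr(\Pi\rho_r)$ and $F=F(\rho,\Pi/r)$. It suffices to show $G^2\le F\le G(2-G)$, since both bounds increase with $G\in[0,1]$. We have $\rho\succeq\rho_r$, and the eigenvalues of $\Pi\rho_r\Pi$ are at most $1/r$. Therefore
\[
\sqrt F=r^{-1/2}\tr\sqrt{\Pi\rho\Pi}\ge r^{-1/2}\tr\sqrt{\Pi\rho_r\Pi}\ge G.
\]
For the other direction, let $C=\max(r\rho,1)=I+r(\rho-\rho_r)$, so that $\sqrt\rho=\sqrt C\sqrt{\rho_r}$. Let $Q$ project onto the range of $\sqrt\rho\,\Pi$, which has dimension at most $r$. Then
\begin{align*}
rF=\big\|Q\sqrt C\cdot\sqrt{\rho_r}\,\Pi\big\|_1^2&\le\tr(QC)\cdot G&&(\text{Cauchy--Schwarz})\\
&\le\big(r+r(1-\tr\rho_r)\big)G&&(\rho\succeq\rho_r)\\
&\le r(2-G)G.&&(\tr\rho_r\ge G)\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:complete}
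For every state $\rho$, we have $T_r(\rho)\ge G_r(\rho)^6\ge\big(1-\sqrt{1-\calF_r(\rho)}\big)^6$.
\end{corollary}
\begin{proof}
A code projector $\Pi$ of rank $r$ is the average of $\pm W_z$ over an isotropic subspace $M$ of size $2^n/r$. By convexity, $\tr^6(\Pi\rho_r)\le\Ex_{z\in M}\tr^6(W_z\rho_r)\le T_r(\rho)$. The second inequality is Lemma~\ref{lem:cap}.
\end{proof}

\section{Soundness for Any Rank}

Soundness and Theorem~\ref{thm:pfr}(c) both follow from the next lemma. Earlier proofs pass from the characteristic distribution to a set of its large values. We instead reweight $\mu$ by its additive triples and work with entropy throughout.

\begin{lemma}\label{lem:energy}
Let $\omega\succeq0$ be nonzero with $\tr\omega\le1$ and $\tr(\omega^2)\le1/R$, where $R>0$. Then there is an isotropic subspace $M$, of some dimension $n-k$, such that $P(u)=\tr(\Pi_u\omega)$ satisfies
\[
\frac R{2^k}\Big(\sum_uP(u)^2\Big)^2\ge\big(R\,\eta(\omega)\big)^{34}.
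\]
\end{lemma}
\begin{proof}
Write $\mu=\mu_\omega$, $L=2^nR$ and $\gamma=R\,\eta(\omega)$. By Fact~\ref{fact:mu}, $\mu$ has total mass at most $1$, it is bounded by $1/L$, and
\[
\Pr[X=x,\,Y=y]\coloneqq\frac L\gamma\,\mu(x)\mu(y)\mu(x+y)
\]
is a probability distribution. With $Z=X+Y$, the triple $(X,Y,Z)$ is exchangeable. Let $J=I(X:Y)$. For a random variable $A$ in the support of $\mu$, let $e(A)=\Ex[-\log\mu(A)]$. Taking the entropy of $(X,Y)$ gives $2H(X)-J=3e(X)-\log(L/\gamma)$. Rearranging,
\begin{equation}\label{eq:budget}
\log(1/\gamma)=J+2\big(e(X)-H(X)\big)+\big(e(X)-\log L\big).
\end{equation}
All three terms are nonnegative, the second by Gibbs' inequality and the third because $\mu\le1/L$.

Let $X_z=(X\mid Z=z)$. Since $(Y\mid Z=z)$ is a translate of $X_z$, Lemma~\ref{lem:bsg} gives $\Ex_zd[X_z;X_z]\le3J$. By Theorem~\ref{thm:ggmt}, there are subspaces $V_z$ with
\begin{equation}\label{eq:Vz}
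\Ex_z\,2d[X_z;U_{V_z}]\le33J.
\end{equation}

We now convert Ruzsa distance into $\mu$-mass. Let $V$ be a subspace and let $\bar A$ be the coset $A+V$. Gibbs' inequality within each coset, followed by Fact~\ref{fact:mu}(ii), gives
\[
H(A\mid\bar A)\le\Ex\log\frac{\mu(A+V)}{\mu(A)}\le\log\mu(V)+e(A).
\]
Since $2d[A;U_V]=H(A)-2H(A\mid\bar A)+\log|V|$, it follows that
\[
\log\frac{|V|}{L\,\mu(V)^2}\le2d[A;U_V]+2e(A)-H(A)-\log L.
\]
Apply this with $A=X_z$ and $V=V_z$, and average over $z$. We have $\Ex_ze(X_z)=e(X)$ and $\Ex_zH(X_z)=H(X)-J$. By \eqref{eq:Vz} and then \eqref{eq:budget}, the average of the right side is at most
\[
34J+\big(e(X)-H(X)\big)+\big(e(X)-\log L\big)\le34\log(1/\gamma).
\]
Hence some $V$ satisfies $L\,\mu(V)^2/|V|\ge\gamma^{34}$. Lemma~\ref{lem:iso}(i) finishes the proof with $M=V\cap V^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pfr}(c)]
Apply Lemma~\ref{lem:energy} with $\omega=\rho$ and $R=1/\tr(\rho^2)$, so that $R\,\eta(\rho)\ge1/K$. Let $B_u=\Pi_u\rho\Pi_u$. By H\"older's inequality,
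\[
P(u)^3\le\big(\tr\sqrt{B_u}\big)^2\tr(B_u^2)\le2^k\calF_{2^k}(\rho)\tr(B_u^2).
\]
Sum over $u$, using $\sum_u\tr(B_u^2)\le1/R$ and $\sum_uP(u)^3\ge\big(\sum_uP(u)^2\big)^2$. This gives
\[
\calF_{2^k}(\rho)\ge\frac R{2^k}\Big(\sum_uP(u)^2\Big)^2\ge K^{-34}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sound}
For every state $\rho$, we have $G_r(\rho)\ge T_r(\rho)^{34}$. Consequently $\calF_r(\rho)\ge T_r(\rho)^{68}$ and $\calF_1(\rho)\ge\eta(\rho)^{34}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:energy} with $\omega=\rho_r$ and $R=r$, and put $q=\sum_uP(u)^2$. It suffices to show that $G_r(\rho)\ge q^2r/2^k$. Since $\sum_uP(u)\le1$, some $u$ has $P(u)\ge q$. Since $\rho_r\preceq I/r$, this also shows $q\le\min(1,2^k/r)$.

If $2^k\le r$, this code space lies inside one of dimension $r$, so $G_r(\rho)\ge q\ge q^2r/2^k$. Otherwise it splits into $2^k/r$ code spaces of dimension $r$, so $G_r(\rho)\ge qr/2^k\ge q^2r/2^k$. The consequences follow from Lemma~\ref{lem:cap} and from $G_1=\calF_1$.
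\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(a)]
By Corollary~\ref{cor:complete} and Theorem~\ref{thm:sound}, we have $T_r\ge(1-\sqrt{1-\eps_1})^6$ in the close case and $T_r\le\eps_2^{1/68}$ in the far case. For the first choice of parameters, these give $T_r\ge(\eps_1/2)^6$ and $T_r\le(\eps_1/3)^6$. For the second, they give $T_r\ge1-6\delta$ and $T_r\le1-7\delta$. Estimate $T_r$ to within a third of the gap using Theorem~\ref{thm:alg}.
\end{proof}

\section{The Inverse Theorem for Entropy and Rank}\label{sec:entropy}

Theorem~\ref{thm:pfr}(c) finds a stabilizer state that accounts for part of $\rho$. Parts (a) and (b) describe all of $\rho$. To prove them, we put states and distributions in a common space with a Ruzsa distance.

A \emph{kernel} is a positive semidefinite matrix $\Gamma$ with unit diagonal, indexed by $\F_2^{2n}$. Let $h(\Gamma)=S(\Gamma/\tr\Gamma)$, let $\odot$ be the entrywise product, and define
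\[
d(\Gamma_1,\Gamma_2)\coloneqq h(\Gamma_1\odot\Gamma_2)-\tfrac12h(\Gamma_1)-\tfrac12h(\Gamma_2).
\]
The next lemma is the argument of \cite[Theorem 4.1]{Goo26}. We repeat it because we need it for general kernels.

\begin{lemma}\label{lem:kernel}
All kernels satisfy $h(\Gamma_1)\le h(\Gamma_1\odot\Gamma_2)$ and
\begin{equation}\label{eq:submod}
h(\Gamma_1\odot\Gamma_2\odot\Gamma_3)+h(\Gamma_2)\le h(\Gamma_1\odot\Gamma_2)+h(\Gamma_2\odot\Gamma_3).
\end{equation}
In particular, $d(\Gamma_1,\Gamma_3)\le d(\Gamma_1,\Gamma_2)+d(\Gamma_2,\Gamma_3)$.
\end{lemma}
\begin{proof}
Write $\Gamma_i$ as the Gram matrix of unit vectors $|a^i_x\rangle$, and let $\Omega=\Ex_x\bigotimes_i|a^i_x\rangle\langle a^i_x|$. The marginal of $\Omega$ on a set of registers has the same nonzero spectrum as the normalized entrywise product of the corresponding kernels. The first inequality holds because separable states have nonnegative conditional entropy, and \eqref{eq:submod} is strong subadditivity. For the triangle inequality, use the first inequality to drop $\Gamma_2$ from the triple product in \eqref{eq:submod}.
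\end{proof}

For a state $\rho$ and a distribution $\nu$, define the kernels $\Gamma_\rho(x,y)=\tr(\rho W_xW_y)$ and $\Gamma_\nu(x,y)=\tilde\nu(x+y)$.

\begin{fact}\label{fact:dict}
We have $h(\Gamma_\rho)=h(\overline{\Gamma_\rho})=n+S(\rho)$ and $h(\Gamma_\nu)=H(\nu)$. Moreover,
\[
\Gamma_\nu\odot\Gamma_{\nu'}=\Gamma_{\nu*\nu'},\qquad\Gamma_\nu\odot\Gamma_\rho=\Gamma_{\nu*\rho},\qquad\Gamma_\rho\odot\overline{\Gamma_\rho}=\Gamma_{\mu_\rho}.
\]
\end{fact}
\begin{proof}
If $|\psi\rangle$ purifies $\rho$, then $\Gamma_\rho$ is the Gram matrix of the vectors $(W_x\otimes I)|\psi\rangle$. Their uniform mixture is $I/2^n$ tensored with the purifying marginal, so it has entropy $n+S(\rho)$. The matrix $\Gamma_\nu$ is diagonalized by the characters, with eigenvalues $4^n\nu(a)$. The product rules follow from $W_xW_y\propto W_{x+y}$ and Fact~\ref{fact:mu}(i).
\end{proof}

Thus $d$ restricts to the Ruzsa distance on distributions. In this language, Lemma~\ref{lem:iso}(ii) reads
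\begin{equation}\label{eq:Delta-d}
\Delta(\rho)=\min_V2d(\Gamma_\rho,\Gamma_{U_V}),
\end{equation}
where $V$ ranges over \emph{all} subspaces. The following theorem contains Theorem~\ref{thm:pfr}(a). It also shows that the Shannon entropy of $\mu_\rho$, measured against $n+S(\rho)$, determines $\Delta(\rho)$ up to a constant factor.

\begin{theorem}\label{thm:entropy}
Let $E_2=H(\mu_\rho)-n-S(\rho)$ and $E_3=S(\cube)-S(\rho)$. Then
\[
\tfrac12E_3\le E_2\le\Delta(\rho)\le13E_3\le26E_2.
\]
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma_\rho$ and $\mu=\mu_\rho$. By Fact~\ref{fact:dict},
\[
E_2=h(\Gamma\odot\overline\Gamma)-h(\Gamma),\qquad E_3=h(\Gamma\odot\overline\Gamma\odot\Gamma)-h(\Gamma).
\]
Lemma~\ref{lem:kernel} gives $E_2\ge0$, and \eqref{eq:submod} with $\Gamma_2=\overline\Gamma$ gives $E_3\le2E_2$. Each kernel $\Gamma_{U_V}$ is real, so the triangle inequality gives $E_2=d(\Gamma,\overline\Gamma)\le2d(\Gamma,\Gamma_{U_V})$. By \eqref{eq:Delta-d}, $E_2\le\Delta(\rho)$.

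It remains to show that $\Delta(\rho)\le13E_3$. First, $\mu$ is close to $\rho$:
\[
d(\Gamma,\Gamma_\mu)=E_3-\tfrac12E_2\le E_3.
\]
Second, $\mu$ has small doubling. By \eqref{eq:submod} with $\Gamma_2=\Gamma$,
\[
d[\mu;\mu]=h(\Gamma_\mu\odot\Gamma\odot\overline\Gamma)-h(\Gamma\odot\overline\Gamma)\le h(\Gamma_\mu\odot\Gamma)-h(\Gamma)=E_3.
\]
Theorem~\ref{thm:ggmt} now gives a subspace $V$ with $2d[\mu;U_V]\le11E_3$. By \eqref{eq:Delta-d} and the triangle inequality,
\[
\Delta(\rho)\le2d(\Gamma,\Gamma_\mu)+2d(\Gamma_\mu,\Gamma_{U_V})\le13E_3.\qedhere
\]
\end{proof}

For a pure state $\psi$, the quantity $E_2$ is the stabilizer Shannon entropy $M_1(\psi)$ of \cite{LOH22}. Let $A(\psi)$ be the least Shannon entropy of a computational basis measurement of $C|\psi\rangle$, over all Clifford unitaries $C$. This magic monotone was studied in \cite{TFH24}.

\begin{corollary}\label{cor:pure}
For every pure state $\psi$, we have $\frac12M_1(\psi)\le A(\psi)\le26M_1(\psi)$.
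\end{corollary}
\begin{proof}
Restricting to $k=0$ in \eqref{eq:Delta} shows $\Delta(\psi)\le2A(\psi)$. Completing any $M$ to dimension $n$ raises the syndrome entropy by at most $k$, so $A(\psi)\le\Delta(\psi)$. Apply Theorem~\ref{thm:entropy}.
\end{proof}

Finally, we pass from entropy to supports by a covering argument.

\begin{proof}[Proof of Theorem~\ref{thm:pfr}(b)]
The supports of $\mu_\rho$ and of $\cube=\mu_\rho*\rho$ depend only on the support of $\rho$. We may therefore assume that $\rho$ is maximally mixed on its support, so $S(\rho)=\log R$ with $R=\rank\rho$. If $\nu$ is any distribution on $\supp\mu_\rho$, then $\nu*\rho$ is supported inside $\supp\cube$. Hence
\begin{equation}\label{eq:any-nu}
S(\nu*\rho)-S(\rho)\le\log K.
\end{equation}
Taking $\nu=\mu_\rho$, Theorem~\ref{thm:entropy} gives an isotropic $M$ of dimension $n-k$ with $\Delta_M(\rho)\le13\log K$.

Let $\Sigma=\supp P$ be the set of syndromes that occur. The support of $\rho$ lies in the sum of the corresponding code spaces. Fix $u_0\in\Sigma$. By \eqref{eq:syndrome}, for each $u\in\Sigma$ there is $x_u\in\supp\mu_\rho$ with $\pi(x_u)=u+u_0$. Let $\nu$ be uniform on these points. The state $\nu*U_{M^\perp}*\rho$ is maximally mixed on each code space, and its syndrome has entropy at least $\log|\Sigma|$. By \eqref{eq:submod} with $\Gamma_2=\Gamma_\rho$, and then \eqref{eq:any-nu},
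\[
\log|\Sigma|-H(P)\le S(\nu*U_{M^\perp}*\rho)-S(U_{M^\perp}*\rho)\le S(\nu*\rho)-S(\rho)\le\log K.
\]

If $2^k>R$, enlarge $M$ until its code spaces have dimension $2^{\lfloor\log R\rfloor}$. In either case, the logarithm of the number of code spaces needed is at most
\[
\log K+H(P)+\max(0,\,k-\log R)+1.
\]
The relative entropy in \eqref{eq:Delta} equals $H(P)+k-\log R$ and is nonnegative, so it is at least $\max(0,k-\log R)$. The last display is therefore at most $\log K+\Delta_M(\rho)+1\le14\log K+1$.
\end{proof}

\section{The Lower Bound}

We prove Theorem~\ref{thm:test}(b) with randomly rotated states on $\mathbb C^r$. For a probability vector $\alpha\in\mathbb R^r$, write $p_i(\alpha)=\sum_a\alpha_a^i$. We first construct a close spectrum and a far spectrum with the same low moments.

\begin{lemma}\label{lem:match}
Fix $0<\eps_2<\eps_1<1$ and an integer $j\ge1$. There is a constant $L$ such that, for all large $r$, there are probability vectors $\alpha,\beta\in[0,L/r]^r$ with the following properties. Every entry of $\alpha$ is at least $\eps_1/r$, at most $\eps_2r$ entries of $\beta$ are nonzero, and $p_i(\alpha)=p_i(\beta)$ for $1\le i\le j$.
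\end{lemma}
\begin{proof}
Take nodes $x_l=\Lambda^l$ for $1\le l\le j$, with Lagrange polynomials $c_l(y)=\prod_{m\ne l}\frac{y-x_m}{x_l-x_m}$. As $\Lambda\to\infty$, we have $c_1\to1$ and $c_l\to0$ for $l>1$, uniformly on $[0,1]$. Put $t=(1-\eps_1)/j$, and fix $\Lambda\ge1/\eps_2$ large enough that $t+\eps_1c_l>0$ on $[0,1]$ for all $l$. Let
\[
y=\frac{\eps_1}{1-\sum_lt/x_l}\in[\eps_1,1],\qquad v_l=t+\eps_1c_l(y)>0.
\]
Note that $\sum_lv_l=1$.

Give $\alpha$ exactly $\lfloor tr/x_l\rfloor$ entries equal to $x_l/r$ for each $l$, and spread the remaining mass equally over the other entries. That mass is at least $\eps_1$, so every entry of $\alpha$ is at least $\eps_1/r$. The remaining entries equal $(y+o(1))/r$ as $r\to\infty$. By Lagrange interpolation, for $1\le i\le j$,
\[
r^{i-1}p_i(\alpha)\longrightarrow\eps_1y^{i-1}+t\sum_lx_l^{i-1}=\sum_lv_lx_l^{i-1}.
\]

Give $\beta$ exactly $b_l=\lfloor v_lr/x_l\rfloor$ entries equal to $z_l/r$ for each $l$, and set the rest to zero. This uses at most $r/\Lambda\le\eps_2r$ entries. We need to choose $z$ so that
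\[
\sum_l(b_l/r)\,z_l^i=r^{i-1}p_i(\alpha)\qquad(1\le i\le j).
\]
The limiting system as $r\to\infty$ is solved by $z=x$. Its Jacobian there is $(i\,v_lx_l^{i-2})_{i,l}$, an invertible rescaled Vandermonde matrix. By the implicit function theorem, for large $r$ there is a solution $z=x+o(1)$. The equation for $i=1$ says that $\beta$ is a probability vector, and we may take $L=2\Lambda^j$.
\end{proof}

We use some standard facts about partitions $\lambda$ of $N$; see \cite{Mac95,OW15,OW16}. Let $s_\lambda$ be the Schur function, $f^\lambda$ the number of standard tableaux, and $\ell(\lambda)$ the number of rows. Below, $U$ is a Haar random unitary on $\mathbb C^r$ and $\ell(\lambda)\le r$.

\begin{fact}\label{fact:schur}
\leavevmode
\begin{enumerate}[(i)]
\item The state $\Ex_U(U\diag(\alpha)U^\dagger)^{\otimes N}$ is a mixture of orthogonal states that do not depend on $\alpha$, with weights $Q_\alpha(\lambda)=f^\lambda s_\lambda(\alpha)$. Under $Q_\alpha$, $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $N$ independent samples from $\alpha$.
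\item $s_\lambda(1^r)=\frac{f^\lambda}{N!}\prod_{(a,b)\in\lambda}(r+b-a)$, where $a$ is the row and $b$ the column of a box.
\item For positive $\alpha$, we have $s_\lambda(\alpha)/s_\lambda(1^r)=\Ex_U\prod_a(\det B_a/\det B_{a-1})^{\lambda_a}$. Here $B_a$ is the leading $a\times a$ block of $U\diag(\alpha)U^\dagger$, and $\det B_0=1$.
\item \emph{(Murnaghan--Nakayama)} As a polynomial in the power sums, $s_\lambda$ satisfies $i\,\partial s_\lambda/\partial p_i=\sum_\kappa\pm s_\kappa$. The sum is over the $\kappa\subseteq\lambda$ obtained by removing a border strip of size $i$. Such a removal decreases one element of the set $\{\lambda_a+r-a:1\le a\le r\}$ by $i$.
\end{enumerate}
\end{fact}

The next lemma shows that matching moments makes the two mixtures close. The key step is a geometric mean, which lets each removed box cost $O(\sqrt N)$ rather than $O(N)$.

\begin{lemma}\label{lem:close}
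Let $\alpha,\beta$ be as in Lemma~\ref{lem:match}, and suppose $\theta\coloneqq\frac Lr\sqrt{2N/\eps_1}\le\frac12$. Then
\[
\sum_{\lambda\vdash N,\ \ell(\lambda)\le r/2}|Q_\alpha(\lambda)-Q_\beta(\lambda)|\le\exp(2r^2\theta^{j+1})-1.
\]
\end{lemma}
\begin{proof}
Throughout, $\lambda$ has at most $r/2$ rows. Suppose $\kappa\subseteq\lambda$ has $N-w$ boxes. Each ratio $\det B_a/\det B_{a-1}=1/(B_a^{-1})_{aa}$ is at least the smallest eigenvalue of $B_a$, and hence at least $\eps_1/r$. By Fact~\ref{fact:schur}(iii),
\[
\frac{s_\lambda(\alpha)}{s_\lambda(1^r)}\ge\Big(\frac{\eps_1}r\Big)^w\frac{s_\kappa(\alpha)}{s_\kappa(1^r)}.
\]
Every factor $r+b-a$ in Fact~\ref{fact:schur}(ii) is at least $r/2$, so $f^\lambda s_\kappa(\alpha)\le(2N/\eps_1)^wf^\kappa s_\lambda(\alpha)$. Multiplying by $f^\lambda s_\kappa(\alpha)$ and taking square roots,
\begin{equation}\label{eq:gm}
f^\lambda s_\kappa(\alpha)\le\Big(\frac{2N}{\eps_1}\Big)^{w/2}\sqrt{Q_\alpha(\lambda)Q_\alpha(\kappa)}\le\Big(\frac{2N}{\eps_1}\Big)^{w/2}\,\frac{Q_\alpha(\lambda)+Q_\alpha(\kappa)}2.
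\end{equation}

Consider a derivative $\partial=\partial^m/\partial p_{i_1}\cdots\partial p_{i_m}$, and let $w=i_1+\dots+i_m$. If $w>N$, then $\partial s_\lambda=0$. Otherwise, Fact~\ref{fact:schur}(iv) gives $|\partial s_\lambda(\alpha)|\le\sum_\kappa C_{\lambda\kappa}s_\kappa(\alpha)$, where $C_{\lambda\kappa}$ counts the ways to reach $\kappa$ from $\lambda$ by removing strips of sizes $i_1,\dots,i_m$ in order. Each step can be done, or undone, in at most $r$ ways. So every row sum and column sum of $C$ is at most $r^m$. Since $Q_\alpha$ is a distribution on the partitions of each size, \eqref{eq:gm} yields
\begin{equation}\label{eq:deriv}
\sum_\lambda f^\lambda|\partial s_\lambda(\alpha)|\le r^m(2N/\eps_1)^{w/2}.
\end{equation}

Finally, let $\delta_i=p_i(\beta)-p_i(\alpha)$. Then $\delta_i=0$ for $i\le j$, and $|\delta_i|\le r(L/r)^i$ for all $i$. Taylor's formula for polynomials gives
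\[
s_\lambda(\beta)-s_\lambda(\alpha)=\sum_{m\ge1}\frac1{m!}\Big[\Big(\sum_{i>j}\delta_i\frac\partial{\partial p_i}\Big)^ms_\lambda\Big](\alpha).
\]
By \eqref{eq:deriv}, the sum in the statement is at most $\sum_{m\ge1}\frac1{m!}\big(r^2\sum_{i>j}\theta^i\big)^m\le\exp(2r^2\theta^{j+1})-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(b)]
Take $\alpha,\beta$ from Lemma~\ref{lem:match} with $j=\lceil4/c\rceil$. The input is $U\diag(\alpha)U^\dagger$ or $U\diag(\beta)U^\dagger$ on the first $\log r$ qubits, with all other qubits in $|0\rangle$. The first state has fidelity $(\sum_a\sqrt{\alpha_a/r})^2\ge\eps_1$ with the stabilizer state $(I/r)\otimes|0\cdots0\rangle\langle0\cdots0|$. The second has $\calF_r\le\eps_2$, because $F(\rho,\Pi/r)\le\rank(\rho)/r$ by Cauchy--Schwarz.

Suppose $N\le r^{2-c}$. Then $\theta=O(r^{-c/2})$, so the bound in Lemma~\ref{lem:close} tends to zero. By Fact~\ref{fact:schur}(i) and a union bound, under either distribution $\Pr[\ell(\lambda)\ge m]\le\binom Nm/m!\le(e^2N/m^2)^m$. For $m=r/2$ this also tends to zero. Hence the trace distance between the two averaged $N$-copy states tends to zero, and no algorithm succeeds with probability $2/3$ on both.
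\end{proof}

\section{Conclusion}

Small growth under quantum convolution forces stabilizer structure at every rank, with bounds of the same form as in the classical theorem. For constant parameters with a polynomial gap, tolerant testing of rank-$r$ stabilizer states takes between $r^{2-o(1)}$ and $O(r^2)$ copies, whatever the number of qubits.

We leave two questions open. Can $\calF_r$ be estimated to any additive error $\delta$ from $r^2\poly(1/\delta)$ copies? Is there a similar inverse theorem for arbitrary mixtures of stabilizer states, whose entropy can grow quickly under convolution?

\appendix

\section{The Inverse Theorem in Odd Prime Dimension}\label{app:odd}

Let $p$ be an odd prime, and let $s,t\in\F_p$ be nonzero with $s^2+t^2=1$. The convolution $\rho\boxtimes_{s,t}\sigma$ of two $n$-qudit states \cite{BGJ24} applies the unitary $|a,b\rangle\mapsto|sa+tb,\,-ta+sb\rangle$ to $\rho\otimes\sigma$ and discards the second register. Define $\Delta(\rho)=\min_M\big(2H(P)+k\log p-S(\rho)\big)$ as in \eqref{eq:Delta}, where $M\subseteq\F_p^{2n}$ is isotropic of dimension $n-k$.

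We use \cite[Theorem 1.3]{GGMT24}. It states that for random variables $X,Y$ in $\F_p^m$ there is a subspace $V$ with $d[X;U_V]\le O(p^3)\,d[X;Y]$. Here the Ruzsa distance is defined with $X'-Y'$ in place of $X'+Y'$.

\begin{theorem}
For any $n$-qudit state $\rho$, let $E=S(\rho\boxtimes_{s,t}\rho)-S(\rho)$. Then $E\le\Delta(\rho)\le O(p^4)\,E$.
\end{theorem}
\begin{proof}
Index kernels by $\F_p^{2n}$. Lemma~\ref{lem:kernel} is unchanged. The Weyl operators $w(x)$ can be chosen so that $w(x)^\dagger w(y)$ is $w(y-x)$ times a $p$-th root of unity. Let $\Gamma(x,y)=\tr(\rho\,w(x)^\dagger w(y))$ and $\Gamma^{[a]}(x,y)=\Gamma(ax,ay)$. By \cite[Eq.~(1.6)]{Goo26}, $h(\Gamma)=n\log p+S(\rho)$, and the kernel of $\rho\boxtimes_{s,t}\rho$ is $\Gamma^{[s]}\odot\Gamma^{[t]}$. Hence $E=d(\Gamma^{[s]},\Gamma^{[t]})$.

For a distribution $\nu$, let $\Gamma_\nu(x,y)=\sum_a\nu(a)e^{2\pi i[y-x,a]/p}$, where $[\cdot,\cdot]$ is the standard symplectic form. As before, $h(\Gamma_\nu)=H(\nu)$, and $\Gamma_{U_V}\odot\Gamma$ is the kernel of $\rho$ twirled over $V$. The normal form \eqref{eq:normal} holds over $\F_p$ with qudits in place of qubits, and so \eqref{eq:Delta-d} holds too. Each $\Gamma_{U_V}$ is invariant under nonzero dilations. The triangle inequality therefore gives $E\le2d(\Gamma,\Gamma_{U_V})$ for every $V$, which proves $E\le\Delta(\rho)$.

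For the other direction, the triangle inequality gives $d(\Gamma,\Gamma)=d(\Gamma^{[s]},\Gamma^{[s]})\le2E$. By \eqref{eq:submod}, the entrywise powers of $\Gamma$ satisfy
\[
h(\Gamma^{\odot(i+1)})-h(\Gamma^{\odot i})\le2E\qquad(i\ge1).
\]
The roots of unity disappear in $\Gamma^{\odot p}$, so its entries depend only on $y-x$. It is positive semidefinite with unit diagonal, so it equals $\Gamma_\nu$ for some distribution $\nu$. Summing the last display and using monotonicity of $h$, we get
\[
d(\Gamma,\Gamma_\nu)\le2pE,\qquad d(\Gamma_\nu,\Gamma_\nu)\le2pE.
\]
The second quantity is $d[X;-X]$ for $X\sim\nu$. So there is a subspace $V$ with $d(\Gamma_\nu,\Gamma_{U_V})=d[X;U_V]\le O(p^4)E$. By \eqref{eq:Delta-d} and the triangle inequality, $\Delta(\rho)\le2d(\Gamma,\Gamma_{U_V})\le O(p^4)E$.
\end{proof}

\end{document}
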